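# The Multiplicity Correction for Fourier Confidence Bands in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band for a varying coefficient can be assembled from separate intervals for its first $K$ Fourier coefficients. When the dependence between the estimates is unknown, the Bonferroni correction gives each interval level $1-\tau/K$. For errors with normal marginals, we show that the smallest number that can replace $K$, for all standard errors and all forms of dependence, is $(e+o(1))\log_2K$. The order $\log K$ is necessary even for independent errors. The critical value therefore falls from about $\sqrt{2\log K}$ to about $\sqrt{2\log\log K}$. We apply the smaller correction to the debiased lasso. For the analogous band on all pairwise differences of the curve, no power of $\log K$ suffices.

## 1 Introduction

Suppose that $n$ individuals are followed over time, with responses

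$$
y_i(t_{i,j})=x_i^{\mathsf T}\beta(t_{i,j})+\xi_i(t_{i,j})+\epsilon_i(t_{i,j}),\qquad j=1,\dots,m_i. \tag{1}
$$

The covariate $x_i\in\mathbb R^p$ may be high-dimensional, $\xi_i(\cdot)$ is a functional random effect, and $\epsilon_i(\cdot)$ is noise. Law and Ritov (2021) project each individual's data on the trigonometric basis $(\phi_k)$ and fit one regression per basis function. This gives estimates $\hat b_k$, with standard errors $\sigma_k$, of the Fourier coefficients $b_k$ of $\beta_1(\cdot)$. The estimates are correlated through the random effects, and the correlations are not estimated. Apart from an allowance for truncation, the resulting band is

$$
\sum_{k=1}^K\hat b_k\phi_k(t)\ \pm\ z_{\tau/(2M)}\sum_{k=1}^K\sigma_k|\phi_k(t)|, \tag{2}
$$

where $z_u$ is the upper $u$ quantile of the standard normal distribution. Two choices of the divisor $M$ appear in the literature.

1. With $M=K$, the band is the envelope of a Bonferroni rectangle, as in Law and Ritov (2021). For the rectangle itself, $K$ cannot be lowered under arbitrary dependence. Under joint normality, the inequality of Šidák (1967) lowers it only by a constant factor.

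2. With $M=1$ and $t$ fixed, (2) is the worst-case interval of Cocci and Plagborg-Møller (2021). No shorter fixed-length interval around the estimate is valid for every correlation matrix.

We ask where between $1$ and $K$ the correct divisor lies. The band may cover the curve even when the rectangle misses the coefficients, so some saving is conceivable. Discretizing time does not reveal it, since a trigonometric polynomial with $K$ coefficients has $K$ freely varying values.

Bonferroni bands go back at least to Knafl, Sacks and Ylvisaker (1985). When the joint distribution of the errors can be estimated, bootstrap bands (Chernozhukov, Chetverikov and Kato, 2014) can be much narrower than (2). Our subject is what follows from the marginal distributions alone. The closest statistical work is Cocci and Plagborg-Møller (2021), who treat single functionals and obtain joint tests from an inequality of Székely and Bakirov (2003). Vovk and Wang (2020) find the cost of arbitrary dependence for one average of $p$-values, whereas (2) involves a continuum of weighted averages. We have not found earlier work on the optimal divisor in (2).

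Our answer is expressed through the total sensitivity of Langberg and Schulman (2010). For squared sines on a grid of $N$ points, Maalouf et al. (2022) bound this quantity by $O(\log^4N)$. Basu et al. (2026) solve the related sparsification problem on finite abelian groups. We need both sines and cosines, continuous time, and the leading constant.

The paper makes four contributions: (i) the largest total sensitivity of the trigonometric basis is $\log_2K+O(\log\log K)$; (ii) the optimal divisor in (2) is asymptotic to $e\log_2K$; (iii) a data-driven divisor is valid for the debiased lasso in model (1), without a joint central limit theorem; and (iv) for pairwise differences, the optimal divisor exceeds every power of $\log K$.

### 1.1 Organization of the Paper

Section 2 finds the optimal divisor when the standard errors are known. Section 3 returns to model (1), and Section 4 treats differences. The Supplement contains the proofs.

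### 1.2 Notation and Definitions

Let $\phi_1=1$, $\phi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and $\phi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$, so that $\phi_k$ has frequency $d_k=\lfloor k/2\rfloor$. Suprema in time are over $[0,1]$ or, equivalently, over $\mathbb R$. We fix $\tau\in(0,1)$, assume $K\ge3$, and set $0/0=0$. Logarithms without a base are natural.

Write $\Psi(x)=2(1-\Phi(x))$ and $Q(u)=\Psi^{-1}(u)=z_{u/2}$ for $0<u\le1$. The normal hazard function $H=-(\log\Psi)'$ is positive and increasing on $\mathbb R$, and

$$
x\le H(x)\le x+1\qquad(x\ge0). \tag{3}
$$

In particular, $Q(u)\le\sqrt{2\log(1/u)}$.

For $\sigma\in[0,\infty)^K$ and a random vector $Z\in\mathbb R^K$, put

$$
\mathcal E(t)=\sum_{k=1}^K\sigma_kZ_k\phi_k(t),\qquad
\omega_\sigma(t)=\sum_{k=1}^K\sigma_k|\phi_k(t)|,\qquad
T_\sigma=\sup_t\frac{|\mathcal E(t)|}{\omega_\sigma(t)}.
$$

If $\hat b_k-b_k=\sigma_kZ_k$, then (2) covers $\sum_{k\le K}b_k\phi_k$ everywhere exactly when $T_\sigma\le Q(\tau/M)$.

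**Definition 1.** A divisor $M\ge1$ is *valid* for a class of distributions of $Z$ if $\mathbb P(T_\sigma>Q(\tau/M))\le\tau$ for every $\sigma$ and every distribution in the class.

**Definition 2.** The *share* of coefficient $k$ at time $t$ is $w_k(t)=\sigma_k|\phi_k(t)|/\omega_\sigma(t)$. The *total sensitivity* is

$$
S(\sigma)=\sum_{k=1}^K\sup_t w_k(t).
$$

For $\sigma\ne0$ we have $1\le S(\sigma)\le K$. Finally, let

$$
L_K=\log_2K+2\log_2\log_2K+6.
$$

## 2 Bands with Known Standard Errors

At each time, $|\mathcal E(t)|/\omega_\sigma(t)$ is at most the weighted average $\sum_kw_k(t)|Z_k|$. A single large error can therefore break the band only at a time when its share is large. We show that, whatever the standard errors, few coefficients can ever have a large share.

### 2.1 Assumptions

We consider two classes of error distributions.

- **(A1)** Each $Z_k$ is standard normal, and the joint distribution is arbitrary.
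- **(A2)** Each $Z_k$ is standard normal, and $Z$ is jointly normal.

Let $M_K$ and $M_K^{\mathrm G}$ be the infima of the valid divisors under (A1) and (A2) respectively.

**Remark.** Assumption (A1) describes separately calibrated intervals. The whole class (A2) occurs in model (1). Take $p=1$, $x_i=1$, $t_{i,j}=j/m$ and $K<m$, with independent $N(0,\sigma_\epsilon^2)$ noise, $\sigma_\epsilon^2\geq0$. Let the $\xi_i$ be independent combinations of $\phi_1,\dots,\phi_K$ with $N(0,\Gamma)$ coefficients. By discrete orthonormality, the empirical Fourier coefficients have covariance $(\Gamma+\sigma_\epsilon^2I/m)/n$, which can be any covariance matrix.

### 2.2 Main Results

The first result shows that $eS(\sigma)$ can serve as the divisor. It allows approximately normal marginals, for use in Section 3.

**Proposition 1.** *Suppose that each $Z_k$ is within $L_1$ Wasserstein distance $\kappa$ of the standard normal distribution. Then, for $0<u\le1$,*

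$$
\mathbb P\big(T_\sigma>Q(u)\big)\le S(\sigma)\big\{eu+(1+Q(u))\kappa\big\}.
$$

*In particular, under (A1), the band (2) with $M=eS(\sigma)$ has coverage at least $1-\tau$.*

The proof uses the convex majorization device of Meilijson and Nádas (1979). The factor $e$ is the one that appears for the geometric mean of $p$-values in Vovk and Wang (2020). The next result is specific to the trigonometric basis.

**Theorem 1.** *For every $K\ge3$,*

$$
\lceil\log_2K\rceil\le\sup_\sigma S(\sigma)\le L_K .
$$

**Remark.** For the upper bound, we extend the functions $\sigma_k|\phi_k|$ to subadditive functions on a compact group. We then average them under a density proportional to $e^{-\lambda F}$, where $F$ is their sum. Jambulapati et al. (2023) use such Gibbs measures to weight the terms of a sum of norms. Integrating over $\lambda$ bounds the shares by a free energy, which is infinite in continuous time. We identify the divergent part of each term and subtract it, leaving a total of at most $\log(\pi K)$.

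We can now answer the question from the Introduction.

**Theorem 2.** *For each fixed $\tau\in(0,1)$, the following hold.*

1. *Under (A1), $M_K\le eL_K$ for all $K\geq3$, and*
$$
\lim_{K\to\infty}\frac{M_K}{\log_2K}=e .
$$
2. *Under (A2),*
$$
\frac{\tau}{\log(1/(1-\tau))}\,\lceil\log_2K\rceil\le M_K^{\mathrm G}\le eL_K .
$$
*The lower bound holds already for independent errors.*

**Remark.** By (3), the optimal critical value in either class is

$$
z_{\tau/(2\log_2K)}+O\big((\log\log K)^{-1/2}\big).
$$

Thus the band is, at every time, within a factor $O(\sqrt{\log\log K})$ of the pointwise interval with $M=1$. We have not determined the exact constant for $M_K^{\mathrm G}$.

Under (A2) with $\tau\le0.215$, the inequality of Székely and Bakirov (2003) also justifies the constant half-width $\sqrt2z_{\tau/2}\sum_k\sigma_k$. That half-width can exceed the pointwise one by an arbitrarily large factor.

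**Remark.** The saving is greater with heavy tails. Jensen's inequality gives $T_\sigma^2\le\sum_kZ_k^2\sup_tw_k(t)$. If we know only that $\mathbb EZ_k^2\le1$, the critical value $\sqrt{L_K/\tau}$ is therefore valid, in place of the Bonferroni value $\sqrt{K/\tau}$.

The universal divisor $eL_K$ is below $K$ once $K\ge45$. The computable divisor $eS(\sigma)$ can be far smaller.

**Example 1 (Balanced standard errors).** Let $K$ be odd and $\rho^{-1}\le\sigma_{2j}/\sigma_{2j+1}\le\rho$ for all $j$. Since $|\cos x|+|\sin x|\ge1$,

$$
S(\sigma)\le\frac{\sigma_1+\sqrt2\sum_j(\sigma_{2j}+\sigma_{2j+1})}{\sigma_1+\sqrt2\sum_j\min(\sigma_{2j},\sigma_{2j+1})}\le1+\rho .
$$

For $\rho=1$ and $\tau=0.05$, the critical value $2.61$ is valid for every such $K$. The Bonferroni value is $3.15$ at $K=31$.

**Example 2 (A sine series).** The iterated logarithm also arises for polynomially decaying standard errors. Let $\sigma_{2j+1}=j^{-3/2}$ for $j\ge1$, and let all other $\sigma_k$ vanish. Fix a large integer $B$. Consider the frequency blocks $[B^{2i},B^{2i+2})$, $i=1,\dots,J$, that lie below $(K-1)/2$, so that $J\asymp\log K$.

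At $t_i=B^{-2i-1}$, the frequencies $j\le1/(4t_i)$ give $\omega_\sigma(t_i)\gtrsim\sqrt{t_i}$. The frequencies outside block $i$ contribute at most a constant times

$$
\sum_{j<1/(Bt_i)}j^{-1/2}t_i+\sum_{j\ge B/t_i}j^{-3/2}\lesssim\sqrt{t_i/B}.
$$

Take independent standard normal variables $G_1,\dots,G_J$. On block $i$, set $Z_{2j+1}=\pm G_i$, with the sign of $\sin(2\pi jt_i)$. Set all remaining $Z_k$ equal to $G_1$. Then $T_\sigma\ge(1-O(B^{-1/2}))\max_i|G_i|$. Since $B$ is arbitrary, this bound and Theorem 2 show that the optimal critical value for this one profile is $(1+o(1))\sqrt{2\log\log K}$.

## 3 Bands from the Debiased Lasso

We return to model (1), with a fixed design matrix $X$ and independent individuals. The random effects and the noise have mean zero and are independent of the sampling times. The times are either independent and uniform, or equal to $j/m$. Then

$$
Y_{i,k}=\frac1{m_i}\sum_{j=1}^{m_i}y_i(t_{i,j})\phi_k(t_{i,j})=x_i^{\mathsf T}\mathbf b_k+\zeta_{i,k}.
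$$

Here $\mathbf b_k\in\mathbb R^p$ is the average of $\beta\phi_k$ over $[0,1]$ or over the grid, and the $\zeta_{i,k}$ are centered and independent over $i$. Let $b_k$ be the first entry of $\mathbf b_k$.

Let $\tilde{\mathbf b}_k$ be the lasso estimate from $Y_k=(Y_{i,k})_{i\le n}$. Let $\hat\theta$ be the first row of the nodewise lasso inverse of $X^{\mathsf T}X/n$, as in van de Geer et al. (2014). The debiased estimate is

$$
\hat b_k=\tilde b_{k,1}+\hat\theta^{\mathsf T}X^{\mathsf T}(Y_k-X\tilde{\mathbf b}_k)/n .
$$

Its error splits as

$$
\hat b_k-b_k=\sum_{i=1}^nW_{i,k}+r_k,
$$

where $W_{i,k}=x_i^{\mathsf T}\hat\theta\,\zeta_{i,k}/n$ and $r_k=(\mathbf e_1-X^{\mathsf T}X\hat\theta/n)^{\mathsf T}(\tilde{\mathbf b}_k-\mathbf b_k)$. Let $\sigma_k^2=\sum_i\mathbb EW_{i,k}^2>0$, and let $\hat\sigma_k>0$ estimate $\sigma_k$.

### 3.1 Assumptions

All quantities except $\tau$ may depend on $n$.

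- **(B1)** The ratio $\kappa=\max_k\sigma_k^{-3}\sum_i\mathbb E|W_{i,k}|^3$ satisfies $\kappa L_K\sqrt{\log L_K}\to0$.
- **(B2)** $\max_k|r_k|/\sigma_k=o_{\mathbb P}\big((\log L_K)^{-1/2}\big)$.
- **(B3)** $\max_k|\hat\sigma_k/\sigma_k-1|=o_{\mathbb P}\big((\log L_K)^{-1}\big)$.
- **(B4)** $\sup_t|\beta_1(t)-\sum_{k\le K}b_k\phi_k(t)|\le\delta$ for a known $\delta$.

**Remark.** In the regular case $\kappa=O(n^{-1/2})$, assumption (B1) holds whenever $K$ is polynomial in $n$. The usual bound on the remainder in (B2) is $s\log(p)/\sqrt n$ at sparsity $s$. With that bound, (B2) strengthens the standard sparsity condition by a factor of order $\sqrt{\log\log K}$. For uniform times and a periodic Sobolev ball of smoothness $\alpha>1/2$, Cauchy–Schwarz gives (B4) with $\delta=O(K^{1/2-\alpha})$.

### 3.2 Main Results

**Theorem 3.** *Assume (B1)–(B4), and let $\hat c=Q(\tau/(eS(\hat\sigma)))$. Then $\hat c\le\sqrt{2\log(eL_K/\tau)}$ and*

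$$
\liminf_{n\to\infty}\ \mathbb P\Big(\Big|\sum_{k=1}^K\hat b_k\phi_k(t)-\beta_1(t)\Big|\le\hat c\,\omega_{\hat\sigma}(t)+\delta\ \text{ for all }t\Big)\ge1-\tau .
$$

**Remark.** Relative to the Bonferroni band, only the critical value changes. The normal approximation is made for one coefficient at a time and uses three moments.

Law and Ritov (2021) also construct a band by sinc interpolation of intervals on a time grid. That band coincides with one of the intervals at each grid point, so it permits no such saving.

## 4 Bands for Differences

To decide where a coefficient rises or falls, one needs intervals for all differences $\beta_1(t)-\beta_1(t')$. We return to the setting of Section 2. The Bonferroni rectangle gives half-widths proportional to $\sum_k\sigma_k|\phi_k(t)-\phi_k(t')|$, and the relevant statistic is

$$
T_\sigma^{\mathrm{diff}}=\sup_{t,t'}\frac{|\mathcal E(t)-\mathcal E(t')|}{\sum_k\sigma_k|\phi_k(t)-\phi_k(t')|}.
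$$

Alternatively, the bound

$$
|\phi_k(t)-\phi_k(t')|\le2\sqrt2\,|\sin(\pi d_k(t-t'))| \tag{4}
$$

gives half-widths that depend only on the lag. The two choices need very different divisors.

### 4.1 Main Results

**Theorem 4.**

1. *Assume (A1), and let $c=Q(\tau/(eL_K))$. With probability at least $1-\tau$, both $T_\sigma\le c$ and*
$$
|\mathcal E(t)-\mathcal E(t')|\le2\sqrt2\,c\sum_{k=1}^K\sigma_k|\sin(\pi d_k(t-t'))|\quad\text{for all }t,t'.
$$
2. *Let the $Z_k$ be independent standard normal. There is an absolute constant $c_0>0$ such that, for every sufficiently large $K$ and a suitable $\sigma$, the inequality $\mathbb P(T^{\mathrm{diff}}_\sigma>Q(\tau/M))\le\tau$ implies*
$$
M\ge\exp\left(c_0\frac{(\log\log K)^2}{\log\log\log K}\right).
$$

**Remark.** A difference of cosines is a product of two sines, and it is small when either factor is small. The second part uses this to embed the two-prime set system of Alon (1998) in the frequencies. That system is related to the Ramsey constructions of Frankl and Wilson (1981) and Grolmusz (2000). We do not know the exact order of the divisor for $T^{\mathrm{diff}}_\sigma$.

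---

# Supplement

## S1 Some Technical Lemmata

The first lemma controls a family of weighted averages.

**Lemma S1.** *Let $\mathcal W$ be a set of probability vectors with $w_k\le s_k$ for all $w\in\mathcal W$ and all $k$. If $Z$ is as in Proposition 1 and $0<u\le1$, then*

$$
\mathbb P\Big(\sup_{w\in\mathcal W}\sum_kw_k|Z_k|>Q(u)\Big)\le\big\{eu+(1+Q(u))\kappa\big\}\sum_ks_k .
$$

*Proof.* Put $c=Q(u)$, $h=H(c)$ and $a=c-1/h$. For $w\in\mathcal W$,

$$
\sum_kw_k|Z_k|\le a+\sum_ks_k(|Z_k|-a)_+ .
$$

By Markov's inequality, the probability in question is at most $h\sum_ks_k\mathbb E(|Z_k|-a)_+$.

Concavity of $\log\Psi$ gives $\Psi(x)\le ue^{-h(x-c)}$ for all real $x$. Since $x\mapsto(|x|-a)_+$ is 1-Lipschitz,

$$
\mathbb E(|Z_k|-a)_+\le\kappa+\int_a^\infty\Psi(x)\,dx\le\kappa+\frac{eu}{h}.
$$

Finally, $h\le1+c$ by (3). ∎

For the next two lemmata, let $G=(\mathbb R/\mathbb Z)\times(\mathbb Z/2\mathbb Z)$, with its uniform probability measure $dg$. Put $a_1=\sigma_1$ and $a_k=\sqrt2\sigma_k$ for $k\ge2$. Let $\chi_k=0$ if $\phi_k$ is a sine, and $\chi_k=1$ otherwise. For $(\theta,\iota)\in G$, define

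$$
f_k(\theta,\iota)=a_k\big|\sin(\pi d_k\theta+\pi\chi_k\iota/2)\big|,\qquad F=\sum_kf_k .
$$

The function $|\sin|$ is even, subadditive and $\pi$-periodic. Hence each $f_k$ is well defined, even and subadditive on $G$, and so is $F$. Moreover,

$$
f_k(2t,1)=\sigma_k|\phi_k(t)|,\qquad f_k(\theta,0)=\sqrt2\sigma_k|\sin(\pi d_k\theta)|. \tag{5}
$$

Let $D=\sum_ka_kd_k$, so that $F$ is $\pi D$-Lipschitz in $\theta$. For $\lambda\ge0$, write

$$
\mathcal Z(\lambda)=\int_Ge^{-\lambda F}dg,\qquad
\langle f\rangle_\lambda=\frac1{\mathcal Z(\lambda)}\int_Gfe^{-\lambda F}dg .
$$

**Lemma S2.** *For all $k$, all $\lambda\ge0$ and all $g_0\in G$,*

$$
\langle f_k\rangle_\lambda\ge\frac{f_k(g_0)}{1+e^{\lambda F(g_0)}}
\qquad\text{and}\qquad
\langle f_k\rangle_\lambda\ge\frac{a_kd_k}{\lambda D+K}.
$$

*Proof.* We have $F(g-g_0)\ge F(g)-F(g_0)$. By translation invariance of $dg$,

$$
\langle f_k(\cdot+g_0)\rangle_\lambda
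=\frac1{\mathcal Z(\lambda)}\int_Gf_k(g)e^{-\lambda F(g-g_0)}dg
\le e^{\lambda F(g_0)}\langle f_k\rangle_\lambda .
$$

Averaging the inequality $f_k(g_0)\le f_k(g)+f_k(g+g_0)$ now gives the first bound.

The second bound is trivial if $d_k=0$. Otherwise, put $x=\pi d_k\theta+\pi\chi_k\iota/2$ and $\mu=\langle|\sin x|\rangle_\lambda$. The functions $\sin2x$ and $e^{-\lambda F}$ are Lipschitz and 1-periodic in $\theta$. Integration by parts on each of the two circles gives

$$
2\pi d_k\langle\cos2x\rangle_\lambda=\lambda\langle\sin(2x)\,\partial_\theta F\rangle_\lambda\le2\pi\lambda D\mu ,
$$

where we used $|\sin2x|\le2|\sin x|$ and $|\partial_\theta F|\le\pi D$. Since $\cos2x\ge1-2|\sin x|$, it follows that $d_k(1-2\mu)\le\lambda D\mu$. Thus $\mu\ge d_k/(\lambda D+2d_k)$. The bound follows because $\langle f_k\rangle_\lambda=a_k\mu$ and $2d_k\le K$. ∎

**Lemma S3.** *Let $s_k=\sup_{g\in G}f_k(g)/F(g)$ and $\bar S=\sum_ks_k$. Then $\bar S\le L_K$.*

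*Proof.* If $D=0$, only $f_1$ can be nonzero, and $\bar S\le1$. If $K\le7$, then $\bar S\le K<L_K$. We may therefore assume $D>0$, $K\ge8$ and $\bar S\ge3$.

By Lemma S2, the functions

$$
\Delta_k(\lambda)=\langle f_k\rangle_\lambda-\frac{a_kd_k}{\lambda D+K}
$$

are nonnegative. Since $\langle F\rangle_\lambda=-(\log\mathcal Z)'(\lambda)$ and $\mathcal Z(0)=1$,

$$
\sum_k\int_0^\Lambda\Delta_k(\lambda)\,d\lambda=-\log\mathcal Z(\Lambda)-\log(1+\Lambda D/K).
$$

The inequality $F(\theta,0)\le\pi D|\theta|$ gives

$$
\mathcal Z(\Lambda)\ge\frac12\int_{-1/2}^{1/2}e^{-\pi\Lambda D|\theta|}d\theta=\frac{1-e^{-\pi\Lambda D/2}}{\pi\Lambda D}.
$$

Letting $\Lambda\to\infty$, we obtain

$$
\sum_k\int_0^\infty\Delta_k(\lambda)\,d\lambda\le\log(\pi K). \tag{6}
$$

Next, fix $0<x_1<x_2$ and a point $g_0$ with $F(g_0)>0$. As $\Delta_k\ge0$, we may restrict its integral to the range $x_1\le\lambda F(g_0)\le x_2$. There we apply the first bound of Lemma S2, and bound the subtracted term by $a_kd_k/(\lambda D)$. This yields

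$$
\int_0^\infty\Delta_k(\lambda)\,d\lambda\ge\frac{f_k(g_0)}{F(g_0)}\int_{x_1}^{x_2}\frac{dx}{1+e^x}-\frac{a_kd_k}{D}\log\frac{x_2}{x_1}.
$$

Since $\int_0^\infty(1+e^x)^{-1}dx=\log2$, the integral on the right is at least $\log2-x_1/2-e^{-x_2}$. Take the supremum over $g_0$ separately for each $k$, sum over $k$, and use (6):

$$
\bar S\,\big(\log2-x_1/2-e^{-x_2}\big)\le\log(\pi Kx_2/x_1).
$$

Choose $x_1=2/\bar S$ and $x_2=\log\bar S$. Since $\pi e^2/2<12$, we get

$$
\frac{2^{\bar S}}{\bar S\log\bar S}\le12K. \tag{7}
$$

The function $2^x/(x\log x)$ is increasing for $x\ge3$. With $l=\log_2K\ge3$, we have $L_K\le4.1\,l$ and $\log L_K\le l$. Hence

$$
\frac{2^{L_K}}{L_K\log L_K}\ge\frac{64Kl^2}{4.1\,l^2}>12K .
$$

Together with (7), this gives $\bar S\le L_K$. ∎

The lower bounds of Section 2 all use the following standard errors.

**Lemma S4.** *Fix an integer $r\ge1$, and let $J\ge1$ be the largest integer with $2^J(2r-1)+1\le K$. For $1\le j\le J$ and $1\le i\le r$, put $k(j,i)=2^j(2i-1)+1$. Set $\sigma_{k(j,i)}=B^{j+1}$, $\sigma_1=B$, and $\sigma_k=1$ for all other $k$. With $t_j=2^{-j-1}$, we have, for every value of $Z$ and as $B\to\infty$,*

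$$
\frac{\mathcal E(t_0)}{\omega_\sigma(t_0)}\to Z_1,\qquad
\frac{\mathcal E(t_j)}{\omega_\sigma(t_j)}\to\frac1r\sum_{i=1}^r(-1)^{i-1}Z_{k(j,i)}\quad(1\le j\le J).
$$

*Moreover, $w_1(t_0)\to1$ and $w_{k(j,i)}(t_j)\to1/r$.*

*Proof.* The indices $k(l,i)$ are distinct, and

$$
\phi_{k(l,i)}(t_j)=\sqrt2\sin\big(\pi(2i-1)2^{l-j-1}\big).
$$

This equals $0$ for $l>j$ and $\sqrt2(-1)^{i-1}$ for $l=j$. At $t_j$ with $j\ge1$, the terms with $l=j$ thus have order $B^{j+1}$, while all others are $O(B^j)$. At $t_0$ every sine vanishes. The constant term then has order $B$, and the others are $O(1)$. ∎

The last lemma supplies the frequencies for Section 4.

**Lemma S5.** *There is an absolute $c_1>0$ such that the following holds for large $K$. There exist an index set $\mathcal A$ of size*

$$
N\ge\exp\big(c_1(\log\log K)^2/\log\log\log K\big),
$$

*distinct positive integers $n_A\le K/2$, and real numbers $\theta_{A,1},\theta_{A,2}$, for $A\in\mathcal A$, such that*

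$$
g_{A,B}=|\sin(\pi n_A\theta_{B,1})\sin(\pi n_A\theta_{B,2})|
$$

*satisfies $g_{B,B}>0$ and $\sum_{A\ne B}g_{A,B}\le g_{B,B}/N$ for every $B\in\mathcal A$.*

*Proof.* Let $p_1$ be a large prime. By Bertrand's postulate, choose a prime $p_2\in(p_1,2p_1)$. Following Alon (1998), let $\mathcal A$ consist of all subsets of $\{1,\dots,p_2^3\}$ of size $p_1p_2-1$.

For $A,B\in\mathcal A$, the number $|A\cap B|+1$ is divisible by both primes exactly when $A=B$. By Lucas' theorem,

$$
\binom{|A\cap B|}{p_j-1}\equiv\mathbf 1\big\{p_j\text{ divides }|A\cap B|+1\big\}\pmod{p_j}. \tag{8}
$$

List the subsets of $\{1,\dots,p_2^3\}$ of size $p_1-1$ or $p_2-1$ as $C_1,\dots,C_\nu$. Put $W=\nu N^3$ and

$$
n_A=\sum_{l:\,C_l\subseteq A}W^{l-1}.
$$

These are positive integers below $W^\nu$. They are distinct, because $A$ is the union of the sets $C_l$ that it contains.

Given $B$ and $j\in\{1,2\}$, let $y_l=1/p_j$ if $C_l\subseteq B$ and $|C_l|=p_j-1$. Let $y_l=0$ otherwise. Define

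$$
\theta_{B,j}=\sum_{l=1}^\nu\lfloor Wy_l\rfloor W^{-l}.
$$

The fractional part of $W^{l-1}\theta_{B,j}$ has the same first base-$W$ digit as $y_l$, so the two differ by at most $1/W$. Summing over the sets $C_l\subseteq A$, we find that $n_A\theta_{B,j}$ is, modulo one, within $\nu/W=N^{-3}$ of $\binom{|A\cap B|}{p_j-1}/p_j$.

By (8), $g_{A,B}\le\pi N^{-3}$ for $A\ne B$. Also

$$
N\ge\big(p_2^3/(p_1p_2)\big)^{p_1p_2-1}\ge p_1^{p_1^2}.
$$

For large $p_1$, equation (8) and $\sin(\pi/p_j)\ge2/p_j$ therefore give

$$
g_{B,B}\ge\prod_{j=1}^2\Big(\frac2{p_j}-\frac{\pi}{N^{3}}\Big)\ge\frac1{p_1p_2}\ge\frac\pi N .
$$

Thus $\sum_{A\ne B}g_{A,B}\le\pi N^{-2}\le g_{B,B}/N$.

It remains to choose $p_1$. We have $\nu\le(2p_1)^{6p_1}$ and $\log W=O(p_1^2\log p_1)$. Hence $\log(2W^\nu)\le p_1^{7p_1}$ for large $p_1$. Let $p_1$ be the largest prime with $7p_1\log p_1\le\log\log K$. Then $2n_A\le K$ for all $A$. Bertrand's postulate gives $14p_1\log(2p_1)>\log\log K$, and clearly $\log p_1\le\log\log\log K$. Consequently,

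$$
\log N\ge\frac{(p_1\log p_1)^2}{\log p_1}\ge c_1\frac{(\log\log K)^2}{\log\log\log K}. \qquad∎
$$

## S2 Proofs for Section 2

*Proof of Proposition 1.* Whenever $\omega_\sigma(t)>0$, the shares $w(t)$ form a probability vector and $|\mathcal E(t)|/\omega_\sigma(t)\le\sum_kw_k(t)|Z_k|$. Apply Lemma S1 with $s_k=\sup_tw_k(t)$. ∎

*Proof of Theorem 1.* By (5) and Lemma S3, $S(\sigma)\le\bar S\le L_K$.

For the lower bound, take $r=1$ in Lemma S4. Then $J+1=\lfloor\log_2(K-1)\rfloor+1=\lceil\log_2K\rceil$. As $B\to\infty$, each of $J+1$ different coefficients has a share tending to one. ∎

*Proof of Theorem 2.* Proposition 1 and Theorem 1 give $M_K^{\mathrm G}\le M_K\le eL_K$.

For the lower bound in the second claim, take independent $Z_k$ and $r=1$ in Lemma S4. Then $\liminf_{B\to\infty}T_\sigma$ is at least the largest absolute value among $\lceil\log_2K\rceil$ independent standard normal variables. By Fatou's lemma, a valid divisor $M$ must satisfy

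$$
1-\tau\le(1-\tau/M)^{\lceil\log_2K\rceil}\le\exp\big(-\tau\lceil\log_2K\rceil/M\big).
$$

This rearranges to the stated bound.

For the first claim, fix $r\ge1$ and $\tau'\in(\tau,1)$. In Lemma S4 we then have $J=\log_2K+O(1)$. Put $v=\tau'/J$. Let $U$ be uniform on $[0,1)$, and let $R$ be an independent symmetric sign. Define $V_j=(U-(j-1)v)\bmod1$ and

$$
U_{j,i}=\begin{cases}(V_j+iv/r)\bmod v,&V_j<v,\\ V_j,&V_j\ge v,\end{cases}
\qquad Z_{k(j,i)}=(-1)^{i-1}R\,Q(U_{j,i}).
$$

Each $U_{j,i}$ is uniform, so each $Z_{k(j,i)}$ is standard normal. Give the remaining coordinates standard normal distributions as well, so that (A1) holds.

The events $\{V_j<v\}$ are disjoint, and their union has probability $\tau'$. On the $j$th event, exactly one of $U_{j,1},\dots,U_{j,r}$ lies in each interval $[(i-1)v/r,\,iv/r)$. On that event, Lemma S4 gives

$$
\liminf_{B\to\infty}T_\sigma\ge\frac1r\sum_{i=1}^rQ(U_{j,i})>A,\qquad\text{where } A=\frac1r\sum_{i=1}^rQ(iv/r).
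$$

By Fatou's lemma, $\mathbb P(T_\sigma>A)>\tau$ for large $B$. Every valid divisor therefore satisfies $Q(\tau/M)>A$, that is, $M>\tau/\Psi(A)$.

Now let $K\to\infty$, so that $q=Q(v)\to\infty$. By (3), $\Psi(q+x/q)/\Psi(q)\to e^{-x}$, locally uniformly in $x$. Hence

$$
Q(iv/r)=q+\frac{\log(r/i)+o(1)}{q},\qquad
\Psi(A)=(1+o(1))\,v\,\frac{(r!)^{1/r}}{r}.
$$

It follows that

$$
\liminf_{K\to\infty}\frac{M_K}{\log_2K}\ge\frac\tau{\tau'}\cdot\frac{r}{(r!)^{1/r}}.
$$

The right side tends to $e$ as $\tau'\downarrow\tau$ and $r\to\infty$. ∎

## S3 Proofs for Section 3

*Proof of Theorem 3.* The bound on $\hat c$ follows from Theorem 1 and (3).

Put $Z_k=\sum_iW_{i,k}/\sigma_k$. We use the following result of Goldstein (2010). If independent centered variables have total variance one, then the $L_1$ Wasserstein distance from their sum to the standard normal is at most the sum of their third absolute moments. Thus Proposition 1 applies with the $\kappa$ of (B1).

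Let $\eta=\max_k|\hat\sigma_k/\sigma_k-1|$ and $\rho=\max_k|r_k|/\sigma_k$. When $\eta<1$,

$$
\omega_{\hat\sigma}\ge(1-\eta)\,\omega_\sigma,\qquad S(\hat\sigma)\ge\frac{1-\eta}{1+\eta}\,S(\sigma).
$$

Fix $\varepsilon\in(0,1/2)$. Set $u=\tau/(eS(\sigma))$ and

$$
c=Q(u),\qquad c'=Q(e^\varepsilon u),\qquad c''=Q(e^{2\varepsilon}u).
$$

By (3), $c'-c''\ge\varepsilon/(1+c)$. By Theorem 1, $1+c=O(\sqrt{\log L_K})$. Assumptions (B2) and (B3) then show that, with probability tending to one,

$$
\eta<1,\qquad \hat c\ge c',\qquad \eta c+\rho\le\frac{\varepsilon}{1+c}.
$$

On this event, $\hat c\,\omega_{\hat\sigma}\ge(c''+\rho)\,\omega_\sigma$. On the other hand, (B4) gives

$$
\Big|\sum_k\hat b_k\phi_k(t)-\beta_1(t)\Big|\le(T_\sigma+\rho)\,\omega_\sigma(t)+\delta\quad\text{for all }t .
$$

The probability of noncoverage is therefore at most

$$
\mathbb P(T_\sigma>c'')+o(1)\le e^{2\varepsilon}\tau+L_K(1+c)\kappa+o(1).
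$$

The middle term tends to zero by (B1). Let $\varepsilon\downarrow0$. ∎

## S4 Proofs for Section 4

*Proof of Theorem 4.* Apply Lemma S1 to the vectors $(f_k(g)/F(g))_{k\le K}$ with $F(g)>0$. By Lemma S3, with probability at least $1-\tau$,

$$
\sum_kf_k(g)|Z_k|\le cF(g)\quad\text{for all }g\in G.
$$

Take $g=(2t,1)$ and $g=(t-t',0)$. Equations (4) and (5) give the first claim.

For the second claim, use Lemma S5. Set $\sigma_{2n_A}=1$ for $A\in\mathcal A$, and $\sigma_k=0$ otherwise. Given $B\in\mathcal A$, choose $t,t'$ with $t+t'=\theta_{B,1}$ and $t-t'=\theta_{B,2}$. Then

$$
|\phi_{2n_A}(t)-\phi_{2n_A}(t')|=2\sqrt2\,g_{A,B}.
$$

Taking $B$ to maximize $|Z_{2n_B}|$ shows that

$$
T_\sigma^{\mathrm{diff}}\ge\frac{N-1}{N+1}\max_{A\in\mathcal A}|Z_{2n_A}|.
$$

Suppose that $x=Q(\tau/M)$ satisfies $\mathbb P(T^{\mathrm{diff}}_\sigma>x)\le\tau$, and put $x'=x(N+1)/(N-1)$. Independence gives $(1-\Psi(x'))^N\ge1-\tau$, so

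$$
\Psi(x')\le\frac{\log(1/(1-\tau))}{N}.
$$

If $M\le N$, then $x\le\sqrt{2\log(N/\tau)}$, and (3) yields

$$
\frac\tau M=\Psi(x)\le\Psi(x')\,e^{(x'-x)(1+x')}\le(1+o(1))\frac{\log(1/(1-\tau))}{N}.
$$

Thus $M$ is in every case at least a positive multiple of $N$, with a multiplier depending only on $\tau$. For large $K$, the claim follows with $c_0=c_1/2$. ∎
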